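\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\G}{\overline{G}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Short Proof of a Corrected Generalization Bound for Federated Learning under Concept Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng, Zhang, and Tang stated an upper bound on the Stationary Generalization Error of federated learning (FL) with $K$ clients under Markovian concept drift. Their bound is a sum over clients with prefactor $1/K^2$. We show that it is false for every $K\ge2$, even with squared loss and model averaging, so the theorem cannot be proved as stated. We prove the same inequality with prefactor $1/K$, for arbitrary algorithms, and show that this prefactor is optimal for every $K$. For Bregman losses and model averaging, we prove that $1/K^2$ is valid when the sum runs over all pairs of a local model and a local dataset. Both bounds follow from one application of Jensen's inequality and linearity, with no appeal to an earlier generalization theorem. Without drift, the second bound recovers the result of Barnes, Dytso, and Poor for location models while avoiding their leave-one-out argument.
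\end{abstract}

\begin{IEEEkeywords}
Federated learning, concept drift, generalization error, mutual information.
\end{IEEEkeywords}

\section{Introduction}
In FL, several clients fit a shared model to data that they keep locally~\cite{mcmahan}. When the data distribution drifts, the model is trained on one distribution and later used on another. Its generalization error then has two sources: the dependence of the model on its training samples, and the change of distribution.

Peng \textit{et al.}~\cite{peng} described the drift by a Markov chain and measured both effects by the \emph{Stationary Generalization Error} $\G$. Their main result~\cite[Theorem~1]{peng} asserts that
\begin{equation}\label{eq:claim}
\G\le\frac1{K^2}\sum_{k=1}^K B_k(\w_{cur}).
\end{equation}
Here $\w_{cur}$ is the global model, and $B_k$ collects the mutual information and KL divergence terms of client $k$ (see Definition~\ref{def:B}). Their derivation bounds four kinds of terms using the Donsker--Varadhan formula and an inversion lemma for Legendre duals. It then adds the hypothesis of a Bregman loss and invokes an aggregation theorem of Barnes \textit{et al.}~\cite[Theorem~4]{barnes}. An attempt to simplify this derivation raises three questions.

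\begin{question}[Validity]
Does Eq.~\eqref{eq:claim} hold?
\end{question}
It holds for $K=1$ and fails for every $K\ge2$. We therefore do not prove \cite[Theorem~1]{peng} as printed. We disprove it and determine the best prefactor for which it is true.

\begin{question}[Short Proof]
How little is needed to prove the correct bound?
\end{question}
The metric $\G$ is an average of single-sample gaps. One use of Jensen's inequality bounds all of them, and no cases need to be distinguished.

\begin{question}[Aggregation]
What does model averaging contribute under drift?
\end{question}
For a Bregman loss, the single-sample gap is affine in the model. The error of the averaged model thus splits into $K^2$ terms. For independently trained clients, the $K(K-1)$ off-diagonal terms vanish without drift, but they need not vanish with it.

Our contributions are the following.
\begin{itemize}
\item \textit{Corrected Bound and Its Proof}: We prove Eq.~\eqref{eq:claim} with prefactor $1/K$. The same argument gives a double-sum bound with prefactor $1/K^2$ for Bregman losses (Theorem~\ref{thm:main}). Neither bound requires independent samples or clients.
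\item \textit{Counterexamples and Optimality}: We refute Eq.~\eqref{eq:claim} with two clients holding one bit each (Proposition~\ref{prop:two}). We then show that the corrected prefactors cannot be lowered for any $K$ (Propositions~\ref{prop:equal} and~\ref{prop:drift}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:bound} states the bounds and studies three cases. Section~\ref{sec:conclusion} concludes. The whole proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}, and the remaining appendices verify the examples.

\section{Related Work}\label{sec:related}
\subsection{Information-Theoretic Bounds in Centralized Learning}
Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu} bounded expected bias and generalization error by mutual information. Jiao \textit{et al.}~\cite{jiao} allowed general bounds on the cumulant generating function, and Bu \textit{et al.}~\cite{bu} treated the samples one at a time. Wu \textit{et al.}~\cite{wu} added a KL divergence term for a mismatch between training and test distributions. Masiha \textit{et al.}~\cite{masiha} refined such bounds through rate-distortion theory.

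Our single-sample estimate, Eq.~\eqref{eq:single}, is that of~\cite{wu}, and Theorem~\ref{thm:main}(i) could also be deduced from that work. The Jensen step by which we prove it is the classical argument for the easy half of the Donsker--Varadhan formula~\cite{dv}. We claim no novelty for the estimate or for that step.

\subsection{Information-Theoretic Bounds in FL}
Yagli \textit{et al.}~\cite{yagli} brought mutual information bounds to FL. Barnes \textit{et al.}~\cite{barnes} obtained a prefactor $1/K^2$ for Bregman losses and averages of independently trained models. Their theorem concerns the information in the \emph{local} models and assumes a \emph{common} training and test distribution. Its proof replaces one sample by an independent copy, reruns the algorithm, cancels the nonlinear part of the loss in expectation, and reassembles the local errors. Related arguments appear in work on rate-distortion bounds~\cite{sefidgaran}, multiple communication rounds~\cite{chor}, and randomly sampled clients~\cite{wang}. Kavian \textit{et al.}~\cite{kavian} studied Markov dependence within the clients' data streams, whereas the Markov chain of~\cite{peng} moves between distributions.

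The cancellation used in Theorem~\ref{thm:main}(ii) is the idea of~\cite{barnes}. Our simplification is to perform it pointwise, before any expectation is taken. This removes the resampled dataset and the second run of the algorithm, and with them the need for independence or a common distribution. To our knowledge, the resulting double-sum bound under drift and the failure of Eq.~\eqref{eq:claim} have not been recorded.

\section{System Model}\label{sec:model}
We recall the setting of~\cite{peng} and then write its performance metric as a single weighted average. Logarithms are natural.

\subsection{FL with Drifting Data}
The data distribution follows a stationary Markov chain on a finite set $\mathcal M$ of distributions. Three consecutive states $\pi=(\pi_{pre},\pi_{cur},\pi_{nxt})$ occur with probability
\[
p(\pi)=p(\pi_{pre})\,p(\pi_{cur}|\pi_{pre})\,p(\pi_{nxt}|\pi_{cur}).
\]
As in~\cite{peng}, the laws, expectations, and mutual informations of samples and models are taken with $\pi$ fixed.

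Client $k\in\{1,\dots,K\}$ holds $N=N_{cur}+N_{pre}$ samples $Z_{1k},\dots,Z_{Nk}$. Given $\alpha\in(0,1]$, sample $Z_{nk}$ has law $\mu_n$ and weight $a_n$, where
\[
(\mu_n,a_n)=
\begin{cases}
\big(\pi_{cur},\ \alpha/N_{cur}\big), & n\le N_{cur},\\
\big(\pi_{pre},\ (1-\alpha)/N_{pre}\big), & n>N_{cur}.
\end{cases}
\]
A possibly randomized algorithm produces a global model $\w_{cur}$ in a model space $\mathcal W$. This model is tested on $\nu_1=\pi_{cur}$ for a fraction $\tau_1$ of a time slot, and on $\nu_2=\pi_{nxt}$ for the remaining fraction $\tau_2=1-\tau_1$.

\subsection{Performance Metric}
For a real-valued loss $\ell$ and a state $\nu$, define the population risk and the single-sample gap by
\[
L_\nu(w)=\E_{Z\sim\nu}[\ell(w,Z)],\quad
g_\nu(w,z)=L_\nu(w)-\ell(w,z).
\]
The losses and risks of all models considered are assumed integrable. For a quantity $x$ depending on $(\pi,s,n)$, write
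\[
\langle x\rangle=\sum_\pi\sum_{s=1}^2\sum_{n=1}^N p(\pi)\,\tau_s\,a_n\,x(\pi,s,n).
\]
The weights are nonnegative and sum to one. Terms of weight zero are omitted.

\begin{definition}[Stationary Generalization Error~\cite{peng}]
The Stationary Generalization Error is
\begin{equation}\label{eq:G}
\G=\frac1K\sum_{k=1}^K\big\langle\E[g_{\nu_s}(\w_{cur},Z_{nk})]\big\rangle .
\end{equation}
\end{definition}
Since $\sum_na_n=1$, this is the average, with weights $p(\pi)\tau_s$, of
\[
\E\Big[L_{\nu_s}(\w_{cur})-\frac1K\sum_{k,n}a_n\ell(\w_{cur},Z_{nk})\Big].
\]
It therefore agrees with~\cite[Eqs.~(1)--(6)]{peng}.

\section{Bounding the Stationary Generalization Error via Jensen's Inequality}\label{sec:bound}
We first state the corrected bounds and locate the gap in the derivation of Eq.~\eqref{eq:claim}. We then test the bounds on three explicit systems.

\subsection{Corrected Upper Bounds}
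We use the tail condition of~\cite[Assumption~1]{peng}, with the sign of $\lambda$ reversed so that $\lambda$ lies in the domain of $\psi$.

\begin{assumption}\label{as:cgf}
There is a convex function $\psi$ on $[0,b)$, where $0<b\le\infty$ and $\psi(0)=\psi'(0)=0$, such that
\[
\log\E_{Z\sim\nu}\big[e^{\lambda g_\nu(w,Z)}\big]\le\psi(\lambda)
\]
for all $w\in\mathcal W$, $\nu\in\mathcal M$, and $\lambda\in[0,b)$.
\end{assumption}

Following~\cite[Eq.~(9)]{peng}, we put
\begin{equation}\label{eq:inv}
\psi^{*-1}(y)=\inf_{0<\lambda<b}\frac{y+\psi(\lambda)}{\lambda},\qquad y\in[0,\infty].
\end{equation}
In particular, $\psi^{*-1}(0)=0$.

\begin{definition}[Client and Drift Terms]\label{def:B}
For a random model $\vv$ and a client $k$, let
\begin{align*}
B_k(\vv)&=\big\langle\psi^{*-1}\big(I(\vv;Z_{nk})+\KL(\mu_n\|\nu_s)\big)\big\rangle,\\
B_0&=\big\langle\psi^{*-1}\big(\KL(\mu_n\|\nu_s)\big)\big\rangle .
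\end{align*}
\end{definition}
For $s=1$, the divergence $\KL(\mu_n\|\nu_s)$ is $0$ or $\KL(\pi_{pre}\|\pi_{cur})$. For $s=2$, it is $\KL(\pi_{cur}\|\pi_{nxt})$ or $\KL(\pi_{pre}\|\pi_{nxt})$. These give the four sums in~\cite[Eq.~(12)]{peng}, so Eq.~\eqref{eq:claim} is exactly the inequality stated there.

\begin{theorem}[Corrected Upper Bounds]\label{thm:main}
Let Assumption~\ref{as:cgf} hold.

(i) For every algorithm,
\begin{equation}\label{eq:general}
\G\le\frac1K\sum_{k=1}^K B_k(\w_{cur}).
\end{equation}

(ii) Suppose that $\mathcal W\subseteq\mathbb R^d$ is convex, that $\w_{cur}=\frac1K\sum_{m=1}^K\w_m$ for local models $\w_m\in\mathcal W$, and that the loss is a Bregman divergence,
\begin{equation}\label{eq:bregman}
\ell(w,z)=F(w)-F(z)-\nabla F(z)^{T}(w-z).
\end{equation}
Then
\begin{equation}\label{eq:double}
\G\le\frac1{K^2}\sum_{k=1}^K\sum_{m=1}^K B_k(\w_m).
\end{equation}
\end{theorem}

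Appendix~\ref{app:main} contains the proof. The local models in part (ii) may depend on all of the data, so any number of communication rounds is allowed. If the clients instead train separately on independent data and the server averages once, the off-diagonal terms simplify.

\begin{corollary}[Independent Local Training]\label{cor:indep}
In Theorem~\ref{thm:main}(ii), suppose that, given $\pi$, $\w_m$ is independent of $Z_{nk}$ whenever $m\ne k$. Then
\begin{equation}\label{eq:indep}
\G\le\frac1{K^2}\sum_{k=1}^K B_k(\w_k)+\Big(1-\frac1K\Big)B_0 .
\end{equation}
\end{corollary}
Indeed, $I(\w_m;Z_{nk})=0$ for $m\neq k$, so each of the $K(K-1)$ off-diagonal terms of Eq.~\eqref{eq:double} equals $B_0$. With no drift we have $B_0=0$. Taking also $\alpha=1$, Eq.~\eqref{eq:indep} becomes the individual-sample bound of~\cite[Theorem~4(ii)]{barnes}.

Corollary~\ref{cor:indep} shows what goes wrong in~\cite[Appendix~A]{peng}. Summing the single-sample estimates there gives the prefactor $1/K$. The further factor $1/K$ is taken from~\cite{barnes}. Compared with Eq.~\eqref{eq:indep}, however, the outcome has the global model in place of the local models and lacks the term $(1-1/K)B_0$. Propositions~\ref{prop:two} and~\ref{prop:drift} show, respectively, that each change alone makes the inequality false.

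\subsection{Case Studies: Three Binary Systems}\label{sec:cases}
In all three systems, $\mathcal W=[-1,1]$, the samples take values in $\{-1,1\}$ and are independent given $\pi$, and $\ell(w,z)=(w-z)^2$. This is Eq.~\eqref{eq:bregman} with $F(w)=w^2$.

Hoeffding's lemma~\cite{hoeffding} states that $\log\E[e^{\lambda(X-\E X)}]\le\lambda^2c^2/8$ for all real $\lambda$ if $X$ lies in an interval of length $c$. As $\ell\in[0,4]$, Assumption~\ref{as:cgf} holds with $b=\infty$ and
\begin{equation}\label{eq:hoeffding}
\psi(\lambda)=2\lambda^2,\qquad\psi^{*-1}(y)=\sqrt{8y}.
\end{equation}
This choice is valid for both tails and for fixed or random models. The counterexamples that use it therefore do not depend on how the assumption in~\cite{peng} is read.

\subsubsection{Systems without Drift}
Let $\mathcal M$ contain only the uniform distribution on $\{-1,1\}$.

\begin{proposition}[Two Clients]\label{prop:two}
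Let $K=2$, $\alpha=1$, and $N_{cur}=1$. Let client $k$ return its empirical risk minimizer $\w_k=Z_{1k}$, and let the server average. With $\psi$ as in Eq.~\eqref{eq:hoeffding}, we have $\G=1$, while the right side of Eq.~\eqref{eq:claim} equals $\sqrt{\log2}<1$.
\end{proposition}

\begin{proposition}[Equality]\label{prop:equal}
Let $K,N_{cur},N_{pre}\ge1$, $\alpha$, and $\tau_1$ be arbitrary. Let $\w_{cur}$ be one of the $KN$ samples, selected uniformly and independently of the data. Then Assumption~\ref{as:cgf} holds with $\psi(\lambda)=\log\cosh2\lambda$, and both sides of Eq.~\eqref{eq:general} equal $2/(KN)$.
\end{proposition}

The proofs are in Appendices~\ref{app:two} and~\ref{app:equal}. By Proposition~\ref{prop:equal}, no prefactor below $1/K$ is valid in Eq.~\eqref{eq:general}, even one that depends on the sample sizes and on $\alpha$ and $\tau_1$.

\subsubsection{A System with Drift}
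Fix $\theta,q\in(0,1)$. Let $\mathcal M=\{\pi_+,\pi_-\}$, where $\pi_\pm$ has mean $\pm\theta$, and let the chain change state with probability $q$. This is the periodic pattern of~\cite{peng} with two states. Take $\alpha=1$, $\tau_2>0$, and $N_{cur}$ odd. Each client returns the majority value of its current samples, which minimizes its empirical risk over $\{-1,1\}$. The server averages these values.

\begin{proposition}[Persistence of Drift]\label{prop:drift}
Fix $K$, and take $\psi$ as in Eq.~\eqref{eq:hoeffding}. Then $B_0=4\tau_2q\sqrt{\theta\artanh\theta}$. As $N_{cur}\to\infty$,
\[
\G\to4\tau_2q\theta
\quad\text{and}\quad
B_k(\vv)\to B_0
\]
for every $k$ and every $\vv\in\{\w_{cur},\w_1,\dots,\w_K\}$.
\end{proposition}

The proof is in Appendix~\ref{app:drift}. The limit of $\G/B_0$ is $\sqrt{\theta/\artanh\theta}$, which exceeds $0.95$ at $\theta=1/2$. The right side of Eq.~\eqref{eq:claim} tends to $B_0/K$, whether it is written with the global model or with the local ones. Both versions thus fail for every $K\ge2$ once $N_{cur}$ is large.

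The right sides of Eqs.~\eqref{eq:general}, \eqref{eq:double}, and~\eqref{eq:indep} all tend to $B_0$, and $\theta/\artanh\theta\to1$ as $\theta\to0$. Hence, for each $K$, lowering any one coefficient in these bounds makes it false, even for squared loss and a single averaging step.

Finally, the limit of $\G$ does not depend on $K$. Adding clients can reduce the error due to sampling, but in general it cannot remove the error due to drift. The factor $1/K$ in the large-sample bound~\cite[Eq.~(13)]{peng} must therefore be dropped, and the conclusions drawn from that factor about the number of clients do not follow.

\section{Conclusion}\label{sec:conclusion}
The bound of~\cite{peng} on the Stationary Generalization Error is too small by a factor of exactly $K$ in the worst case. Once that factor is restored, the bound is sharp and follows from a single use of Jensen's inequality. For Bregman losses, the gap is affine in the model, which gives a valid bound with prefactor $1/K^2$ and identifies the missing drift terms. The prefactors are optimal over all systems satisfying our hypotheses, but sharper bounds for particular algorithms or drift patterns remain possible.

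\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\vv$ be a random model, let $Z\sim\mu$ be a sample, and let $\nu\in\mathcal M$. We claim that
\begin{equation}\label{eq:single}
\E[g_\nu(\vv,Z)]\le\psi^{*-1}\big(I(\vv;Z)+\KL(\mu\|\nu)\big).
\end{equation}
Put $y=I(\vv;Z)+\KL(\mu\|\nu)$. We may assume that $y<\infty$. The joint law $P$ of $(\vv,Z)$ then has density
\[
R(w,z)=\frac{dP}{d(P_{\vv}\otimes\mu)}(w,z)\cdot\frac{d\mu}{d\nu}(z)
\]
with respect to $Q=P_{\vv}\otimes\nu$. We have $R>0$ almost surely under $P$, and $\E_P[\log R]=y$. For $0<\lambda<b$, Jensen's inequality gives
\begin{align*}
\lambda\E_P[g_\nu]-y
&=\E_P\big[\log(e^{\lambda g_\nu}/R)\big]
\le\log\E_P\big[e^{\lambda g_\nu}/R\big]\\
&=\log\E_Q\big[e^{\lambda g_\nu}\mathbf 1_{\{R>0\}}\big]
\le\psi(\lambda).
\end{align*}
The last step applies Assumption~\ref{as:cgf} for each $w$ and integrates over $P_{\vv}$. Thus $\E_P[g_\nu]\le(y+\psi(\lambda))/\lambda$ for every such $\lambda$, which is Eq.~\eqref{eq:single}.

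(i) Apply Eq.~\eqref{eq:single} to each term of Eq.~\eqref{eq:G}.

(ii) In $g_\nu(w,z)=\E_{Z'\sim\nu}[\ell(w,Z')-\ell(w,z)]$, the term $F(w)$ cancels, and what remains is affine in $w$. Hence $g_\nu(\w_{cur},z)=\frac1K\sum_m g_\nu(\w_m,z)$, and Eq.~\eqref{eq:G} becomes
\[
\G=\frac1{K^2}\sum_{k=1}^K\sum_{m=1}^K\big\langle\E[g_{\nu_s}(\w_m,Z_{nk})]\big\rangle .
\]
Apply Eq.~\eqref{eq:single} to each term.
\end{proof}

\emph{Remark.} Assumption~\ref{as:cgf} was used only after integration under $Q$, so that averaged form suffices. The works~\cite{bu,wu,barnes} impose the condition under $Q$ with the loss centered at its overall mean. Theorem~\ref{thm:main} also holds under that condition on the models appearing in the bound. In the proof of Eq.~\eqref{eq:single}, one replaces $g_\nu(w,z)$ by $\E[L_\nu(\vv)]-\ell(w,z)$, which has the same mean under $P$.

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
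\begin{proof}
For uniform $\nu$ we have $L_\nu(w)=w^2+1$, so $g_\nu(w,z)=2wz$. Since $\w_{cur}=(Z_{11}+Z_{12})/2$, we get $\E[g_\nu(\w_{cur},Z_{1k})]=1$ for $k=1,2$. Hence $\G=1$.

With probability $1/2$, $\w_{cur}=\pm1$, which determines $Z_{1k}$. Otherwise $\w_{cur}=0$, and $Z_{1k}$ is conditionally uniform. Therefore $I(\w_{cur};Z_{1k})=\frac12\log2$. All the divergences vanish, so $B_k(\w_{cur})=2\sqrt{\log2}$. The right side of Eq.~\eqref{eq:claim} is $\frac14\cdot2\cdot2\sqrt{\log2}=\sqrt{\log2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:equal}}\label{app:equal}
\begin{proof}
We use the standard fact that the Jensen step is an equality for an exponentially tilted law. Again $g_\nu(w,z)=2wz$. Its cumulant generating function is $\log\cosh(2\lambda w)\le\log\cosh2\lambda$, which verifies Assumption~\ref{as:cgf}.

Put $\rho=1/(KN)<1$. With probability $\rho$ the selected sample is $Z_{nk}$, and otherwise it is a sample independent of $Z_{nk}$. So $(\w_{cur},Z_{nk})$ has mass function $(1+\rho wz)/4$ on $\{-1,1\}^2$. It follows that $\E[\w_{cur}Z_{nk}]=\rho$ and $\G=2\rho$.

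Choose $\lambda>0$ with $\tanh2\lambda=\rho$. For $u=\pm1$ we have $1+\rho u=e^{2\lambda u}/\cosh2\lambda$, so
\[
I(\w_{cur};Z_{nk})=\E[\log(1+\rho\,\w_{cur}Z_{nk})]=2\lambda\rho-\psi(\lambda).
\]
Using this $\lambda$ in Eq.~\eqref{eq:inv} gives $B_k(\w_{cur})\le2\rho=\G$ for every $k$. Together with Eq.~\eqref{eq:general}, this proves equality.
\end{proof}

\section{Proof of Proposition~\ref{prop:drift}}\label{app:drift}
\begin{proof}
As $\alpha=1$, only samples with $\mu_n=\pi_{cur}$ have positive weight. The terms with $\nu_s\ne\pi_{cur}$ have total weight $\tau_2q$, and for them
\[
\KL(\pi_{cur}\|\nu_s)=\theta\log\frac{1+\theta}{1-\theta}=2\theta\artanh\theta .
\]
The divergence is zero for all other terms. Eq.~\eqref{eq:hoeffding} now gives the stated value of $B_0$.

Fix $\pi$, and let $\sigma\in\{-1,1\}$ be the sign of the mean of $\pi_{cur}$. By the law of large numbers, $\varepsilon=\Pr(\w_m\ne\sigma)\to0$. By symmetry, $\varepsilon$ does not depend on $m$ or $\pi$. Each $\vv$ in the statement is a function of $(\w_1,\dots,\w_K)$. Writing $H$ for entropy and $h$ for the binary entropy function, we obtain
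\[
I(\vv;Z_{nk})\le H(\w_1,\dots,\w_K)\le Kh(\varepsilon)\to0
\]
uniformly in $n$ and $k$. Hence $B_k(\vv)\to B_0$.

Next, $|g_\nu|\le4$ and $\Pr(\w_{cur}\ne\sigma)\le K\varepsilon$. For $n\le N_{cur}$, the quantity $\E[g_\nu(\w_{cur},Z_{nk})]$ is therefore within $8K\varepsilon$ of
\[
\E[g_\nu(\sigma,Z_{nk})]=L_\nu(\sigma)-L_{\pi_{cur}}(\sigma).
\]
We have $L_{\pi_{cur}}(\sigma)=2-2\theta$, and $L_\nu(\sigma)=2+2\theta$ for the other state. The difference is thus $4\theta$ when $\nu\ne\pi_{cur}$ and zero otherwise. Averaging gives $\G\to4\tau_2q\theta$.
\end{proof}

\end{document}
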